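\documentclass{article}
\usepackage{amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dato}{\text{DA}^1_2}
\newcommand{\edge}[1]{\overset{#1}\to}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\ASat}{\mathrm{ASat}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\lev}{lev}
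\DeclareMathOperator{\tow}{tow}
\begin{document}
\title{A trichotomy over minor-closed classes for satisfiability
in the algebra of finite binary relations with union, composition,
and difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Van den Bussche and Zhang proved that finite satisfiability
is undecidable for expressions formed from binary relation names
by union, intersection, composition, and set difference. We
determine on which minor-closed classes of graphs this remains
true. The problem is undecidable exactly when the class contains
all graphs that can be made planar by deleting one vertex. If the
structures must also be acyclic, one vertex becomes two. In both
cases a single relation name and two levels of difference suffice
for undecidability. For arbitrary expressions, with the vocabulary
part of the input, we also determine when the problem can be solved
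in elementary time. This happens exactly when the class omits a
forest or, in the acyclic case, an apex forest.
\end{abstract}

\section{Introduction}

Tarski's calculus of binary relations underlies many navigational
query languages for graph databases. Its satisfiability problem is
undecidable, even when the only operators are union, composition,
and complement \cite{agn}. Database languages usually offer set
difference in place of complement, which led Tan, Van den Bussche
and Zhang \cite{tvz} to the \emph{Downward Algebra} (DA), with the
operators union, intersection, composition, and difference. They
proved that finite satisfiability is undecidable for DA, and even
for its fragment $\dato$, which has one relation name and at most
two levels of difference.

The structures in their proof have a particular shape. Two special
elements are joined to almost all the others, and on the others
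lives a transitive relation, so arbitrarily large cliques occur.
They also give a satisfiable expression that has no series-parallel
model. This raises the question of how complicated the underlying
graphs must be for undecidability to arise.

In this paper we answer that question for every minor-closed class
$\cC$ of graphs. We do so for all finite structures whose underlying
undirected graph is in $\cC$, and separately for the acyclic ones
among them. We also identify the decidable cases in which no
algorithm runs in elementary time. Write $\cF_i$ and $\cP_i$ for the
classes of graphs that can be turned into a forest, respectively a
planar graph, by deleting at most $i$ vertices. For arbitrary DA
expressions, with the vocabulary part of the input, the outcome is
as follows.
\begin{center}
\begin{tabular}{l|cc}
 & not elementary iff & undecidable iff \\ \hline
all finite structures & $\cF_0\subseteq\cC$ & $\cP_1\subseteq\cC$ \\
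acyclic finite structures & $\cF_1\subseteq\cC$ & $\cP_2\subseteq\cC$
\end{tabular}
\end{center}
The undecidable cases are undecidable already for $\dato$. For
instance, on graphs without a $K_t$ minor the problem is decidable
if and only if $t\leq5$, and its acyclic version is decidable if and
only if $t\leq6$. The acyclic version is elementary on outerplanar
graphs, whereas on series-parallel graphs and on planar graphs it is
decidable but not elementary.

The theorem of \cite{tvz} has been applied to SPARQL \cite{zvp}, and
Nakamura \cite{nak} has proved undecidability, also in the finite,
for union, composition, and complement over a single relation. These
results place no restriction on the graphs. At the other extreme,
decidable downward languages are known on trees \cite{fig}. We know
of no earlier classification for DA between these extremes. For
monadic second-order logic (MSO), satisfiability over a minor-closed
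class is decidable precisely when some planar graph is excluded
\cite{seese,ce}. The full calculus of relations has that same
boundary, with or without acyclicity (Remark~\ref{remta}). So
replacing complement by difference moves the boundary of
decidability by one vertex, and acyclicity then moves it by one more.

The upper bounds in the first row of the table follow rather quickly
from Eppstein's theorem on diameter and treewidth \cite{epp} and
from a theorem of Gajarsk\'y, Pilipczuk, Soko{\l}owski, Stamoulis
and Toru\'nczyk on quantifier alternation \cite{gpsst}. Most of our
work concerns the second row. Its upper bounds need two results on
graphs in which every vertex lies on a short path between two fixed
vertices (Propositions \ref{propgrid} and~\ref{proptree}). Its
nonelementary lower bound needs models with a product structure,
which we obtain by using the excluded minor itself
(Proposition~\ref{prophub}).

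Section~\ref{secdef} gives the definitions.
Sections \ref{secundec} and~\ref{secdec} locate the boundary of
decidability. Section~\ref{seclower} contains the nonelementary
lower bounds. Section~\ref{secupper} adds the elementary upper bounds
and completes the main theorem. Section~\ref{secconcl} lists some
open questions.

\section{Satisfiability over a class of graphs} \label{secdef}

We use the terminology of \cite{tvz}. The DA expressions over a
finite vocabulary $\Gamma$ of binary relation names are given by
$$ e ::= a \mid e\cup e \mid e\cap e \mid e-e \mid e\cdot e
\qquad (a\in\Gamma). $$
We write composition as juxtaposition, and $e^i$ for the $i$-fold
composition. A factor $e^0$ is simply left out. A \emph{structure}
$I$ assigns a binary relation $a^I$ to each $a\in\Gamma$, and $e(I)$
is the value of $e$ under this assignment. Structures are finite
unless stated otherwise. A pair $(x,y)\in a^I$ is an \emph{$a$-edge},
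written $x\edge a y$, and the \emph{elements} of $I$ are the ends of
its edges. We call $I$ a \emph{model} of $e$ if $e(I)$ is nonempty.

The \emph{difference degree} of $e$ is the largest number of
difference operators on a branch of its syntax tree. The fragment
$\dato$ consists of the expressions of degree at most two over one
relation name.

The \emph{graph} $G(I)$ of $I$ is the simple undirected graph on the
elements of $I$ obtained by forgetting names, directions, and loops.
We call $I$ \emph{acyclic} if the union of its relations has no
directed cycle, where loops count as cycles. A walk may repeat
vertices and a path may not. In a structure, both follow the
direction of the edges.

Throughout, $\cC$ is a fixed minor-closed class of finite graphs.
Given $\Gamma$ and $e$, the problem $\Sat(\cC)$ asks whether $e$ has
a model $I$ with $G(I)\in\cC$. The problem $\ASat(\cC)$ asks whether
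it has an acyclic such model. A problem is \emph{elementary} if it
can be decided in time bounded by a tower of exponentials of fixed
height. The members of $\cP_1$ are known as \emph{apex graphs}, and
those of $\cF_1$ as \emph{apex forests}.

Define $\len a=1$ and $\len(e_1e_2)=\len e_1+\len e_2$, and for the
three Boolean operators take the maximum. A structure is an
\emph{$\ell$-interval} if it has elements $x$ and $y$ such that every
element lies on a walk from $x$ to $y$ of length at most $\ell$.

\begin{lemma} \label{lemlocal}
If $\ell\geq\len e$, then every model of $e$ has an induced
substructure that is an $\ell$-interval and a model of $e$.
\end{lemma}
\begin{proof}
By induction, every pair in $e(I)$ is joined by a walk of length at
most $\len e$. We claim that if $S$ contains all elements on walks
from $x$ to $y$ of length at most $\len e$, then $I$ and its
restriction to $S$ agree on whether $(x,y)$ belongs to $e$.

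For relation names and Boolean operators the inductive step is
immediate. Suppose that $z$ witnesses $(x,y)\in e_1e_2$ in one of the
two structures. Then $z$ reaches $y$ in at most $\len e_2$ steps, so
$S$ contains all walks from $x$ to $z$ of length at most $\len e_1$.
The induction hypothesis therefore applies to $e_1$ and $(x,z)$, and
symmetrically to $e_2$ and $(z,y)$. Hence $z$ is a witness in the
other structure too.

Now take $(x,y)\in e(I)$, and let $S$ consist of the elements on
walks from $x$ to $y$ of length at most $\ell$.
\end{proof}

\begin{example} \label{expoles}
Take an acyclic structure with a planar graph. Add a new element $x$
with an edge to every old element, and a new element $y$ with an edge
from every old element. The result is an acyclic $2$-interval whose
graph is in $\cP_2$. Identifying $x$ with $y$ gives a $2$-interval
whose graph is in $\cP_1$, but it creates cycles.
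Section~\ref{secdec} shows that, up to minors, these two
constructions account for all intervals of bounded length and large
treewidth.
\qed
\end{example}

\section{Reduction from Turing machine acceptance} \label{secundec}

From \cite{tvz} we borrow the idea of enforcing inclusions between
relations by surrounding them with names $\alpha$ and $\omega$. Our
inclusions describe string rewriting, as is customary for path
constraints \cite{bfw}. This suits our purpose because a derivation
can be drawn in the plane.

Let $M$ be a deterministic Turing machine with one tape, infinite to
the right. It moves its head at every step, never leaves the tape,
and halts only in its accepting or its rejecting state. We write a
configuration as a word of tape symbols followed by an end marker
$\dashv$, with the scanned symbol $s$ replaced by a \emph{head
letter} $[q,s]$ that records the state. A transition from $(q,s)$
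that writes $s'$ and enters $q'$ gives the rules
\begin{align*}
&[q,s]\,t\to s'\,[q',t] \quad\text{and}\quad
[q,s]\,{\dashv}\to s'\,[q',\mathrm{blank}]\,{\dashv}
&&\text{if it moves right,}\\
&t\,[q,s]\to[q',t]\,s' &&\text{if it moves left,}
\end{align*}
where $t$ ranges over the tape symbols. A configuration contains
exactly one occurrence of a left-hand side, unless it is halting, in
which case it contains none.

Let $c_0$ be the initial configuration on input $w$. Our vocabulary
consists of all the letters together with $\alpha$ and $\omega$, and
we read words as compositions. Put
$$ e_{M,w}=\alpha c_0\omega-
(\varphi_1\cup\varphi_2\cup\varphi_3\cup\varphi_4), $$
where
\begin{align*}
\varphi_1&=\bigcup_{u\to v}\alpha(u-v)\omega, &
\varphi_2&=\bigcup_{(v',v'')}(\alpha v'-\alpha)v''\omega,\\
\varphi_3&=\bigcup_{(v',v'')}\alpha v'(v''\omega-\omega), &
\varphi_4&=\bigcup_s\alpha\,[q_{\mathrm{reject}},s]\,\omega.
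\end{align*}
Here $u\to v$ ranges over the rules, and $(v',v'')$ over the pairs of
nonempty words such that $v'v''$ is $c_0$ or a right-hand side. The
difference degree of $e_{M,w}$ is two.

\begin{proposition} \label{propmachine}
If $M$ rejects $w$, then $e_{M,w}$ has no model, finite or infinite.
If $M$ accepts $w$ in $\tau$ steps, then $e_{M,w}$ has a model with
graph in $\cP_1$ and an acyclic model with graph in $\cP_2$, both
with $O(|w|+\tau+1)$ elements.
\end{proposition}
\begin{proof}
Suppose $(x,y)\in e_{M,w}(I)$. Call $z$ \emph{good} if
$x\edge\alpha z\edge\omega y$. Consider a walk between good elements
that is labeled by $c_0$ or by a right-hand side. All its elements
are good, since $(x,y)\notin\varphi_2\cup\varphi_3$. In particular,
some walk of good elements is labeled $c_0$. Since
$(x,y)\notin\varphi_1$, we can apply any rule to a walk of good
elements and obtain another such walk. So every configuration of the
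run labels a walk of good elements. As $(x,y)\notin\varphi_4$, none
of them is rejecting.

Now let $c_0,\dots,c_\tau$ be an accepting run. We build structures
$D_i$, each with a path $P_i$ labeled $c_i$ from its unique source to
its unique sink. The structure $D_0$ is just $P_0$. Suppose $c_{i+1}$
arises from $c_i$ by the rule $u\to v$. Then $D_{i+1}$ is $D_i$ with a
new path labeled $v$, with fresh inner elements, joining the ends of
the segment of $P_i$ labeled $u$. Replacing that segment by the new
path gives $P_{i+1}$. We can draw all edges from left to right, with
$P_i$ as the upper boundary of $D_i$. Hence $D=D_\tau$ is planar and
acyclic.

We claim that $P_0,\dots,P_i$ are the only paths from source to sink
in $D_i$. Indeed, such a path in $D_{i+1}$ that uses a new edge uses
the whole new path. Putting back the old segment gives a path in
$D_i$ through the edge that carries the head letter of $P_i$. This
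edge was created with $D_i$, so it is on none of
$P_0,\dots,P_{i-1}$. By induction the modified path is $P_i$, and the
original one is $P_{i+1}$.

Every path in $D$ extends to one from source to sink. So a path
labeled by a left-hand side is a segment of some $P_i$, and is the
segment rewritten at that step. Thus $u(D)\subseteq v(D)$ for every
rule $u\to v$.

Add $x$ and $y$ to $D$ as in Example~\ref{expoles}, with
$\alpha$-edges from $x$ and $\omega$-edges to $y$. Whether or not we
identify $x$ with $y$, all four $\varphi_j$ evaluate to the empty
relation, and $(x,y)\in\alpha c_0\omega$.
\end{proof}

\begin{corollary} \label{corundec}
If $\cP_1\subseteq\cC$, then $\Sat(\cC)$ is undecidable. If
$\cP_2\subseteq\cC$, then $\ASat(\cC)$ is undecidable. Both statements
hold already for $\dato$.
\end{corollary}
\begin{proof}
Section~4 of \cite{tvz} translates any expression $e$ into an
expression $\hat e$ of the same degree over one relation name. Every
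model of $\hat e$ yields a model of $e$. Conversely, a model of $e$
becomes a model of $\hat e$ when each edge is replaced by a certain
acyclic two-terminal series-parallel graph. This replacement
preserves acyclicity and membership in $\cP_1$ or $\cP_2$. An
algorithm for either problem, applied to $\hat e_{M,w}$, would thus
separate the accepting pairs $(M,w)$ from the rejecting ones. These
two sets are recursively inseparable.
\end{proof}

\begin{remark} \label{remta}
With complement one can define the full relation and substitute it
for $\alpha$ and $\omega$. Then $D$ itself is a model. So for the full
calculus of relations, satisfiability is undecidable on acyclic
planar structures.
\qed
\end{remark}

\section{Reduction to bounded treewidth} \label{secdec}

Let $A^j_k$ be the $k\times k$ grid with $j$ additional vertices, each
adjacent to all grid vertices. Every planar graph is a minor of a
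grid, so every graph in $\cP_j$ is a minor of some $A^j_k$. (To make
two additional vertices adjacent, contract a spare grid vertex into
one of them.)

Part~(a) of the next proposition is Eppstein's theorem \cite{epp}, for
which Hendrey and Wood \cite{hw} give polynomial bounds. Our concern
is part~(b), but the same argument gives both. We use the sunflower
lemma \cite{er}: among sufficiently many sets of size at most $s$
there are $k$ whose pairwise intersections all equal one set, the
\emph{kernel}. The number of sets required is elementary in $s$
and~$k$.

\begin{proposition} \label{propgrid}
From $k\geq2$ and $\ell$ one can compute $N$ such that the following
holds for every graph $G$ with an $N\times N$ grid minor and all
vertices $x,y$ of $G$.
\begin{enumerate}
\item[(a)] If every vertex lies on a walk from $x$ to $y$ of length at
most $\ell$, then $A^1_k$ is a minor of $G$.
\item[(b)] If every vertex lies on a path from $x$ to $y$ of length at
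most $\ell$, then $A^2_k$ is a minor of $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m=2k^2(\ell+1)+3$ and $N=nm$, where $n$ is large enough for the
three selections below. Let $B(a,b)$, for $1\leq a,b\leq N$, be the
branch sets of the grid minor. Cut $\{1,\dots,N\}$ into consecutive
intervals $J_1,\dots,J_n$ of size $m$. The \emph{blocks}
$D_i=\bigcup_{a,b\in J_i}B(a,b)$ are connected and pairwise disjoint.
Choose $v_i\in D_i$ and a walk $W_i$ through $v_i$ as in the
hypothesis. In case~(b), choose a path.

First, each $W_i$ meets at most $\ell$ blocks other than $D_i$. By
Tur\'an's theorem we can retain at least $n/(2\ell+1)$ indices such
that $W_i$ avoids $D_j$ for all retained $i\neq j$. Second, by the
sunflower lemma we may assume that the vertex sets of the retained
walks pairwise intersect in a kernel $K$. This kernel contains $x$ and
$y$, and it avoids all retained blocks. Third, consider on $W_i$ the
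last vertex of $K$ before a fixed occurrence of $v_i$, and the first
vertex of $K$ after it. There are at most $(\ell+1)^2$ possibilities
for this pair, so we may assume that it is always the same pair
$(p,q)$. In case~(b) we have $p\neq q$. We keep $k^2$ indices and
renumber them $1,\dots,k^2$, preserving their order.

Let $C_i$ consist of $D_i$ and the vertices strictly between these
occurrences of $p$ and $q$ on $W_i$. The sets $C_i$ are connected and
pairwise disjoint. They avoid $p$ and $q$, and each is adjacent to
both. It remains to link them in the pattern of a $k\times k$ grid.

Call $a\in\{1,\dots,N\}$ \emph{clean} if no branch set in row $a$ or
column $a$ meets one of the $k^2$ walks. At most $2k^2(\ell+1)$ numbers
are not clean, so each $J_i$ contains clean numbers $a_i<b_i<c_i$.

Number the vertices of the $k\times k$ grid row by row, in alternating
directions, so that $i$ and $i+1$ are always adjacent. To the edge
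$\{i,i+1\}$ assign the interval $[c_i,a_{i+1}]$ and the \emph{upper}
side. Any other edge $\{i,j\}$, with $i<j$, joins some row $h$ to row
$h+1$. Assign to it the interval $[b_i,b_j]$, with the upper side if
$h$ is odd and the \emph{lower} side otherwise. Two intervals on the
same side have no common endpoint and are nested or disjoint.

The upper \emph{hook} of $[a,b]$ is the union of the sets $B(a,t)$ and
$B(t,b)$ for $a\leq t\leq b$. The lower hook is defined with the
coordinates swapped. Give each edge the hook of its interval on its
side. Two hooks on the same side could meet only if their intervals
crossed, so they are disjoint. Hooks on opposite sides meet only in
diagonal sets $B(a,a)$ inside the blocks. The hook of $\{i,j\}$ joins
$D_i$ to $D_j$ and meets no other block. By cleanness it avoids all
$k^2$ walks. The parts of the hooks outside the blocks are therefore
the required disjoint links.
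\end{proof}

\begin{corollary} \label{cordec}
If $\cP_1\not\subseteq\cC$, then $\Sat(\cC)$ is decidable. If
$\cP_2\not\subseteq\cC$, then $\ASat(\cC)$ is decidable.
\end{corollary}
\begin{proof}
Fix $k$ with $A^1_k\notin\cC$, respectively $A^2_k\notin\cC$. By
Lemma~\ref{lemlocal} it suffices to look for a model that is an
$\ell$-interval, where $\ell=\len e$. In an acyclic structure every
walk is a path. So in both cases Proposition~\ref{propgrid} excludes a
grid minor of computable size. The grid minor theorem \cite{rst} then
gives a computable bound on the treewidth of the model.

The class $\cC$ has finitely many minimal excluded minors \cite{rs},
so the condition $G(I)\in\cC$ is expressible in MSO. So are
acyclicity and the nonemptiness of $e(I)$. Finally, it is decidable
whether a given MSO sentence has a finite model of treewidth at most a
given number \cite{ce}.
\end{proof}

\section{Reductions from a nonelementary problem} \label{seclower}

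Let $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$. By the time hierarchy
theorem, we can fix a machine $M_0$ as in Section~\ref{secundec} that
halts on every input $w$ within $\tow(|w|+O(1))$ steps and whose
language is not elementary. We reduce this language to our problems in
elementary time.

For forests we use the familiar coding of hereditarily finite sets by
shallow trees \cite{ch,fg}.

\begin{proposition} \label{propforest}
If $\cF_0\subseteq\cC$, then $\Sat(\cC)$ is not elementary.
\end{proposition}
\begin{proof}
Given $w$, choose $h=|w|+O(1)$ such that, if $M_0$ accepts $w$, the
models in Proposition~\ref{propmachine} have at most $\tow(h)$
elements. Take new names $\up$, $\down$ and $\iota$. For $i,j\leq h$
put $U_{i,j}=\up^{h+2-i}\down^{h+2-j}$, and define $E_0=U_{0,0}$ and
$$ E_{i+1}=U_{i+1,i+1}-\bigl(\down(U_{i,i+1}-E_i\up)\cup
(U_{i+1,i}-\down E_i)\up\bigr). $$
Obtain $e'$ from $e_{M_0,w}$ by replacing every name $a$ by
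$aE_h\iota$. This takes exponential time. A model of $e'$ yields a
model of $e_{M_0,w}$, so $e'$ has no model if $M_0$ rejects $w$.

Suppose that $M_0$ accepts $w$. Let $V_0=\{\emptyset\}$ and let
$V_{i+1}$ be the power set of $V_i$. Since $|V_h|=\tow(h)$, the
expression $e_{M_0,w}$ has a model $I$ whose elements belong to $V_h$.
We build a tree $J$ whose nodes have levels, with the root at level
$h+2$. The children of the root are the elements of $I$, at level
$h+1$. Each node at a level $i\leq h$ has a \emph{value} in $V_i$.
\begin{itemize}
\item Each element $u$ has a child of value $u$, with an $\iota$-edge
from that child to $u$.
\item For each edge $u\edge a v$ of $I$, the element $u$ has a further
child of value $v$, with an $a$-edge from $u$ to that child.
\item A node at a level $i$ with $1\leq i\leq h$ has one child for each
member of its value, and the child has that member as its value.
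\end{itemize}
Interpret $\down$ as the relation from parent to child, and $\up$ as
its converse. Then $G(J)$ is a tree.

The expression $U_{i,j}$ relates a node at level $i$ to exactly the
nodes at level $j$. By induction, $E_i$ relates it to exactly the nodes
at level $i$ with the same value: the two subtracted terms say that one
of the nodes has a child that matches no child of the other. Hence
$(aE_h\iota)(J)=a^I$ for every $a$, and $J$ is a model of $e'$.
\end{proof}

This construction walks up and down a tree, which an acyclic structure
does not allow. For the acyclic case we use two trees and compare the
nodes of one with those of the other. Consider the \emph{two-sided
formulas}
$$ \psi ::= p_1\mid p_2\mid\neg\psi\mid\psi\wedge\psi\mid
\Diamond_1\psi\mid\Diamond_2\psi, $$
where $p$ ranges over propositions. They are evaluated at a pair of
worlds, one from each of two finite Kripke structures. The atom $p_i$
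says that $p$ holds at the $i$th world. The operator $\Diamond_i$ moves
the $i$th world to one of its successors and leaves the other world
fixed. We write $\Box_i$ for $\neg\Diamond_i\neg$.

Nonelementary lower bounds for such products are due to G\"oller, Jung
and Lohrey \cite{gjl}. We include a proof, by their method of nested
counters, of the version that we need.

\begin{lemma} \label{lemtwo}
Satisfiability of two-sided formulas is not elementary.
\end{lemma}
\begin{proof}
A \emph{window} over an alphabet $\Delta$ is a triple over
$\Delta\cup\{\#\}$ with its middle symbol in $\Delta$. We use
propositions to label worlds by windows. Every world is a
\emph{$0$-number}, of value $0$. Suppose $h$-numbers have been defined,
with values in $\{0,\dots,\tow(h)-1\}$. A world \emph{spells} the word
$f_0\dots f_{\tow(h)-1}$ over $\Delta$ if all its successors are
$h$-numbers, all values occur among them, and each successor of value
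$i$ is labeled $(f_{i-1},f_i,f_{i+1})$. Here $f_{-1}=f_{\tow(h)}=\#$.
An \emph{$(h+1)$-number} is a world that spells such a word over
$\{0,1\}$, and its value is $\sum_if_i2^i$.

We construct three formulas. The formula $\Eq_h$ holds exactly at the
pairs of $h$-numbers of equal value. At a pair of $h$-numbers,
$\Succ_h$ says that the second value is the first plus one modulo
$\tow(h)$, and $\Zero_h$ says that the second value is $0$. For $h=0$
all three are $\top$. Given these formulas for $h$, let
$\Same_{h,\Delta}$ be
$$ \Diamond_1\top\wedge\Box_1\Diamond_2\Eq_h\wedge
\Box_2\Diamond_1\Eq_h\wedge\Box_1\Diamond_2\Succ_h\wedge
\Box_1\Box_2\theta, $$
where the Boolean combination $\theta$ says that each of the two worlds
carries one window over $\Delta$, and that
\begin{itemize}
\item if $\Eq_h$, then the windows are equal;
\item if $\Succ_h\wedge\neg\Zero_h$, then the last two symbols of the
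first window are the first two symbols of the second;
\item if $\Succ_h\wedge\Zero_h$, then the first window ends with $\#$
and the second begins with $\#$.
\end{itemize}
By the first three conjuncts, the successors on both sides are
$h$-numbers with the same nonempty set of values. By the fourth, all
values occur. So $\Same_{h,\Delta}$ holds exactly when the two worlds
spell the same word.

Put $\Eq_{h+1}=\Same_{h,\{0,1\}}$. The formula $\Zero_{h+1}$ says, using
$\Box_2$, that all middle symbols are $0$. Put
$\Succ_{h+1}=\Box_1\Box_2(\Eq_h\to\theta')$, where $\theta'$ says that
the middle symbols differ if and only if the first symbols of the two
windows are $\#$ and $\#$, or are $1$ and $0$ in this order. This
describes binary incrementation. The three formulas have size
$2^{O(h)}$.

Given $w$, consider the machine that writes $w$ on an empty tape and
then runs $M_0$. Its configurations can be written as words of length
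$\tow(h)$ over an alphabet $\Delta$, where $h=|w|+O(1)$. We let a
halting configuration be its own successor. Each symbol of the next
configuration is determined by the window at the same position in the
current one. So a formula $\mathit{Step}$ of the form
$\Box_1\Box_2(\Eq_h\to\theta'')$ can say, of two worlds that spell
words, that the first has no rejecting head letter and that the second
is its successor. A formula $\mathit{Init}$ can say, using $\Box_1$,
that the first word is the initial configuration on the empty tape.
Now take
$$ \Diamond_1\mathit{Init}\wedge\Box_1\Diamond_2\Same_{h,\Delta}\wedge
\Box_2\Diamond_1\Same_{h,\Delta}\wedge\Box_1\Diamond_2\mathit{Step}. $$
If this holds, then by induction every configuration of the run is
spelled by a successor of the first world, and none is rejecting.
Conversely, if $M_0$ accepts $w$, the formula holds at two worlds whose
successors spell the configurations of the run.
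\end{proof}

We would like to join the two Kripke structures through one element, a
\emph{hub}, so that every pair of worlds is connected by a walk. The
difficulty is that DA cannot say that there is only one hub. A model
might use different hubs for different pairs and leave other pairs
unconnected. We first use the excluded minor to bound the number of
relevant hubs, and then restart the formula until the set of hubs stops
shrinking.

\begin{proposition} \label{prophub}
If $\cF_1\subseteq\cC$, then $\ASat(\cC)$ is not elementary.
\end{proposition}
\begin{proof}
If $\cC$ contains all graphs, Corollary~\ref{corundec} applies.
Otherwise fix $t\geq2$ with $K_{t,t}\notin\cC$. Let $\varphi$ be a
two-sided formula in which modal operators are nested at most $n$ deep.
We use the names $\lambda$ and $\rho$ for edges into and out of hubs,
$s_1$ and $s_2$ for modal steps, $r_1$ and $r_2$ for restarts, and one
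name for each proposition. Put $U=\lambda\rho$, and translate formulas
as follows:
\begin{align*}
p_1^*&=(\lambda\cap p)\rho, & (\neg\psi)^*&=U-\psi^*, &
(\Diamond_1\psi)^*&=U\cap s_1\psi^*,\\
p_2^*&=\lambda(\rho\cap p), & (\psi\wedge\chi)^*&=\psi^*\cap\chi^*, &
(\Diamond_2\psi)^*&=U\cap\psi^*s_2.
\end{align*}
Note that $\psi^*$ is always contained in $U$. With $L=s_1\cup r_1$,
$R=s_2\cup r_2$ and $m=t(n+2)$, define
\begin{align*}
B&=(L\lambda-\lambda)\rho\;\cup\;\lambda(\rho R-\rho)\;\cup\;
(U-r_1\varphi^*r_2),\\
e_\varphi&=U-\bigcup_{0\leq i,j\leq m}L^iBR^j.
\end{align*}
We show that $\varphi$ is satisfiable if and only if $e_\varphi$ has an
acyclic model with graph in $\cC$. By Lemma~\ref{lemtwo} this suffices.

For the only-if direction, by unraveling we may assume that $\varphi$
holds at the roots of two finite trees $K_1$ and $K_2$. Build a tree
$T_1$, starting from a root $x$. Every node of depth at most $m$,
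including those added in the process, receives one $r_1$-edge to the
root of a fresh copy of $K_1$. The edges of the copies are named $s_1$.
The resulting tree is finite. Build $T_2$ with root $y$ in the same way
from $K_2$, $r_2$ and $s_2$, and then reverse all its edges.

Add an element $c$ with a $\lambda$-edge from every node of $T_1$ and a
$\rho$-edge to every node of $T_2$. Whenever $p$ holds at a node, add a
$p$-edge parallel to its $\lambda$-edge or $\rho$-edge. This structure
is acyclic, and deleting $c$ leaves a forest. The value of $U$ is
$T_1\times T_2$, and the first two terms of $B$ are empty. Moreover,
$\varphi^*$ contains every pair of roots of copies of $K_1$ and $K_2$.
So $B$ contains no pair of nodes of depth at most $m$, and
$(x,y)\in e_\varphi$.

For the if-direction, let $(x,y)\in e_\varphi(I)$, where $I$ is acyclic
and $G(I)\in\cC$. Put
$$ H(u,v)=\{c\mid u\edge\lambda c\edge\rho v\}. $$
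Say that $(u',v')$ is \emph{within $k$ steps} of $(u,v)$ if $u$ reaches
$u'$ by at most $k$ edges of $L$, and $v'$ reaches $v$ by at most $k$
edges of $R$. A pair $(u,v)$ within $m$ steps of $(x,y)$ is not in $B$,
so it has the following properties.
\begin{enumerate}
\item If $(u,u')\in L$, then $H(u',v)\subseteq H(u,v)$. If
$(v',v)\in R$, then $H(u,v')\subseteq H(u,v)$.
\item If $H(u,v)\neq\emptyset$, then there is a pair
$(u',v')\in\varphi^*$ with $u\edge{r_1}u'$ and $v'\edge{r_2}v$. In
particular $H(u',v')\neq\emptyset$.
\end{enumerate}

Starting from $(x,y)$, apply property~2 a total of $t$ times, obtaining
pairs $(u_1,v_1),\dots,(u_t,v_t)$. By property~1, each $u_i$ has a
$\lambda$-edge to each member of $H(u_t,v_t)$. By acyclicity the $u_i$
are distinct and lie outside $H(u_t,v_t)$. As $K_{t,t}\notin\cC$, we
conclude that $|H(u_t,v_t)|<t$.

Call $(u,v)$ \emph{stable} if $H(u',v')$ is empty or equal to $H(u,v)$
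for every $(u',v')$ within $n$ steps of $(u,v)$. We continue from
$(u_t,v_t)$. If the current pair is not stable, then by property~1 some
pair within $n$ steps of it has a strictly smaller nonempty set of
hubs. We move there and apply property~2. This costs at most $n+1$
steps and can happen at most $t-2$ times. Since $t+(t-2)(n+1)+n\leq m$,
all pairs inspected are within $m$ steps of $(x,y)$. We thus arrive at
a stable pair $(u^\circ,v^\circ)\in\varphi^*$. Let
$H^\circ=H(u^\circ,v^\circ)$, which is nonempty.

Let $K_1$ consist of the elements with a $\lambda$-edge to every member
of $H^\circ$. Its successor relation is $s_1$, and $p$ holds at an
element if it has a $p$-edge to some member of $H^\circ$.
Symmetrically, let $K_2$ consist of the elements with a $\rho$-edge
from every member of $H^\circ$. Its successor relation is the converse
of $s_2$, and $p$ holds at an element if it has a $p$-edge from some
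member of $H^\circ$. For $(u,v)$ within $n$ steps of
$(u^\circ,v^\circ)$, stability gives
$$ (u,v)\in U\iff H(u,v)=H^\circ\iff(u,v)\in K_1\times K_2. $$

Let $\psi$ have modal depth at most $k\leq n$, and let $(u,v)$ be within
$n-k$ steps of $(u^\circ,v^\circ)$. We claim that $(u,v)\in\psi^*$ if
and only if $(u,v)\in K_1\times K_2$ and $\psi$ holds there. This
follows by induction on $\psi$. For atoms and negation use the
displayed equivalences. For $\Diamond_i$ use them together with the
induction hypothesis for $k-1$. Conjunction is immediate. Hence
$\varphi$ holds at $(u^\circ,v^\circ)$.
\end{proof}

\section{Reduction to bounded quantifier alternation} \label{secupper}

We can now state the full classification.

\begin{theorem} \label{main}
Let $\cC$ be a minor-closed class of finite graphs.
\begin{enumerate}
\item $\Sat(\cC)$ is elementary if $\cF_0\not\subseteq\cC$, undecidable
if $\cP_1\subseteq\cC$, and decidable but not elementary otherwise.
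\item $\ASat(\cC)$ is elementary if $\cF_1\not\subseteq\cC$, undecidable
if $\cP_2\subseteq\cC$, and decidable but not elementary otherwise.
\end{enumerate}
The undecidable cases remain undecidable for $\dato$.
\end{theorem}

In view of Corollaries \ref{corundec} and~\ref{cordec} and Propositions
\ref{propforest} and~\ref{prophub}, only the elementary cases remain.
Excluding an apex forest is known to bound pathwidth in terms of radius
\cite{dejmw}. For our intervals that bound grows with the expression.
We need a parameter that does not, and will use the height of the
widely branching trees that an interval contains.

Let $T(d,m)$ be the complete $m$-ary tree with its leaves at depth $d$.
An \emph{$r$-subdivision} replaces each edge by a path with at most $r$
inner vertices. We begin with a version of the sunflower lemma for
trees.

\begin{lemma} \label{lemsun}
Fix $d$. For all $k\geq2$, $s$ and $c$ there is an $m$, elementary in
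$k,s,c$, with the following property. Suppose each leaf $\sigma$ of
$T(d,m)$ has one of $c$ colors and an injective map $f_\sigma$ with
domain $\{1,\dots,s\}$. Then there are a subtree $T(d,k)$ with the same
root, whose leaves all have one color, and a map
$\lev:\{1,\dots,s\}\to\{0,\dots,d\}$, such that for all leaves
$\sigma,\tau$ of this subtree,
$$ f_\sigma(i)=f_\tau(j)\iff i=j\text{ and $\sigma,\tau$ have the same
ancestor at depth $\lev(i)$.} $$
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. For $d>0$, apply the induction hypothesis
below each child of the root, with $k+sk^d$ in place of $k$. Measured in
the whole tree, the resulting levels lie in $\{1,\dots,d\}$. By the
pigeonhole principle, many of these subtrees have the same color and the
same map $\lev$.

Let $P$ be the set of positions of level $1$. In the $a$th subtree, all
the $f_\sigma$ have the same restriction $g_a$ to $P$. Apply the
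sunflower lemma to the ranges of the $g_a$, and then the pigeonhole
principle to the positions of the kernel elements. This gives $k$
subtrees and a set $P_0\subseteq P$ such that, for $a\neq b$, we have
$g_a(i)=g_b(j)$ if and only if $i=j\in P_0$. Change the level of the
positions in $P_0$ to $0$.

Now prune these $k$ subtrees to $k$-ary ones, one after the other. For
the current subtree, call a value \emph{forbidden} if it occurs in a
subtree that has already been pruned, or in the range of $g_b$ for a
later $b$. At most $sk^d$ values are forbidden. If such a value occurs
in the current subtree at a position of level $i\geq2$, then it occurs
only below one node of depth $i$. Delete that node with its descendants.
Each remaining inner node keeps at least $k$ children, so we can select
a $k$-ary subtree. Afterwards, different subtrees share values only at
the positions in $P_0$.

For fixed $d$, all the bounds used are elementary.
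\end{proof}

\begin{proposition} \label{proptree}
For every apex forest $F$ there are a number $d\geq1$ and an elementary
function $m$ such that the following holds for all $r$. If every vertex
of a graph $G$ lies on a path from $x$ to $y$ of length at most $r$, and
$G$ contains an $r$-subdivision of $T(d,m(r))$, then $F$ is a minor
of~$G$.
\end{proposition}
\begin{proof}
Let $F_h$ be $T(h,2)$ with an additional vertex adjacent to all leaves.
Choose $h\geq1$ such that $F$ is a minor of $F_h$, and put $d=h^2$.

For each leaf $\sigma$ of the subdivided tree, let $T_\sigma$ be the
path to it from the root, and let $W_\sigma$ be a path from $x$ to $y$
through it of length at most $r$. Enumerate the vertices of
$T_\sigma\cup W_\sigma$ by an injective map $f_\sigma$, padded with dummy
values to length $d(r+1)+r+2$. Color $\sigma$ by the sequences of
positions that $T_\sigma$ and $W_\sigma$ traverse, together with the
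positions of the original tree nodes on $T_\sigma$. We take $m(r)$ from
Lemma~\ref{lemsun} with $k=2$, and pass to the binary subtree that it
provides.

The common color describes a graph $H$, the union of two paths $T$ and
$W$, which every $f_\sigma$ embeds in $G$. The vertices of $H$ have
levels. Both ends of $W$ have level $0$. The path $T$ consists of
consecutive nonempty segments $T_0,\dots,T_d$, where $T_i$ ends at the
tree node of depth $i$. All vertices of $T_i$ have level $i$, because
two leaves share these vertices exactly when they share their ancestor
at depth $i$. The last vertex $v$ of $T$ has level $d$ and lies on $W$.
For a set $X$ of vertices of $H$, let $\lev X$ be its least level.

\emph{Claim.} Let $X_0,\dots,X_h,A$ be disjoint connected sets in $H$,
each adjacent to the next, with
$\lev A\leq\lev X_0<\dots<\lev X_h$. Then $F_h$ is a minor of $G$.

To see this, let $X$ be one of these sets and $\pi$ a node of the binary
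tree at depth $\lev X$. Let $X[\pi]$ be the union of the $f_\sigma(X)$
over the leaves $\sigma$ below $\pi$. It is connected, since these
images share a vertex of level $\lev X$. By Lemma~\ref{lemsun}, distinct
pairs $(X,\pi)$ give disjoint sets. Fix $\pi_0$ at depth $\lev X_0$. The
sets $X_j[\pi]$ with $\pi$ equal to or below $\pi_0$ are the branch sets
of a tree of height $h$, in which every inner node has at least two
children. Every leaf of this tree is adjacent to $A[\pi']$, where $\pi'$
is the ancestor of $\pi_0$ at depth $\lev A$. This proves the claim.

Now follow $W$ from $v$ toward $y$, and start a new segment whenever the
level drops below all levels seen so far. This gives segments
$Q_0,\dots,Q_g$ whose first vertices have levels
$d=i_0>\dots>i_g=0$, and $\lev Q_j=i_j$. There are two cases.
\begin{itemize}
\item If $g\geq h$, apply the claim to $Q_h,\dots,Q_0$, with $A$ the
part of $W$ before $v$. This part contains the end of $W$ at $x$, so
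$\lev A=0$.
\item If $g<h$, then $i_j-i_{j+1}>h$ for some $j$. Put $b=i_j$, and apply
the claim to
$$ T_{b-h},\ \dots,\ T_{b-1},\
(T_b\cup\dots\cup T_d\cup Q_0\cup\dots\cup Q_j), $$
with $A$ consisting of the first vertex of $Q_{j+1}$. The set in
parentheses is connected through $v$, has least level $b$, and is
adjacent to $A$. The sets are disjoint because they occupy disjoint sets
of levels.
\end{itemize}
In both cases $F_h$, and hence $F$, is a minor of $G$.
\end{proof}

We use the following result of Gajarsk\'y et al.\
\cite[Theorem~1.8]{gpsst}. Let $\cD$ be a class of graphs. Suppose there
are a number $d$ and an elementary function $m$ such that, for every
$r$, no graph in $\cD$ contains an $r$-subdivision of $T(d,m(r))$. Then
every first-order sentence is equivalent on $\cD$ to a sentence of
elementary size whose number of quantifier alternations is bounded in
terms of $d$ alone.

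\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that $\cC$ omits a forest, in the case of $\Sat$, or an apex
forest, in the case of $\ASat$. These graphs are planar, so $\cC$ has
bounded treewidth \cite{rst}. Call a structure $I$ over
$\{a_1,\dots,a_n\}$ \emph{$n$-admissible} if it is an $n$-interval with
$G(I)\in\cC$ and, in the case of $\ASat$, is acyclic. By
Lemma~\ref{lemlocal}, we have to decide whether $e$ has an
$n$-admissible model, where $n=\max(|\Gamma|,\len e)$.

Encode such a structure by a graph $G_n(I)$ as follows. Attach two
pendant vertices to each element. Replace each edge $u\edge{a_i}v$ by a
path $u,z_1,\dots,z_{2n},v$ with fresh inner vertices, and attach one
pendant vertex to $z_i$. Its position determines both the name and the
direction of the edge. Let $\cD_n$ be the class of encodings of
$n$-admissible structures, and let $\cD=\bigcup_n\cD_n$. The class $\cD$
has bounded treewidth too.

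We check that $\cD$ satisfies the hypothesis of \cite{gpsst}. Suppose
$G_n(I)$ contains an $r$-subdivision of $T(d+1,m)$, with $d\geq1$ and
$m\geq4$. The inner nodes of this tree have degree at least four, so
they are elements of $I$. The root and its children are among them,
which forces $n\leq r$. Discarding the last level of the tree, we obtain
an $r$-subdivision of $T(d,m)$ in $G(I)$. If $\cC$ omits a forest, this
is impossible for a suitable constant $d$ and $m=4$. If $\cC$ omits an
apex forest and $I$ is acyclic, then every element lies on a path from
$x$ to $y$ of length at most $n\leq r$. So it is impossible for the $d$
and $m\geq m(r)$ of Proposition~\ref{proptree}.

The elements and relations of $I$ are definable in $G_n(I)$ by
first-order formulas of size polynomial in $n$, with a bounded number of
alternations. So a first-order sentence about $G_n(I)$ of polynomial
size says that $e(I)\neq\emptyset$. By the cited result, it is
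equivalent on $\cD$ to a sentence $\psi$ of elementary size with a
bounded number of alternations.

The class $\cD_n$ is defined by an MSO sentence $\chi_n$ of polynomial
size, again with a bounded number of alternations. Indeed, being an
encoding and being an $n$-interval are first-order conditions of this
kind. Acyclicity and membership in $\cC$ are fixed MSO sentences, in
which we substitute the formulas that define the elements and edges.

On graphs of bounded treewidth, the standard translation from MSO to
tree automata \cite{ce} costs one exponential per alternation, plus a
fixed number of exponentials. Thus $\chi_n\wedge\psi$ has an automaton
of elementary size, and if it has a model, then it has one of elementary
size. Consequently, if $e$ has an $n$-admissible model, then it has one
whose size is bounded by a fixed elementary function of the input
length. Exhaustive search up to that bound decides the problem in
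elementary time. This search does not require us to compute $\psi$.
\end{proof}

\section{Conclusion} \label{secconcl}

The undecidability theorem of Tan, Van den Bussche and Zhang holds on
apex graphs, and for acyclic structures it holds on $\cP_2$. Among
minor-closed classes neither statement can be improved, since every
class on which the problem is undecidable contains the respective class.

Our nonelementary lower bounds use several relation names and unbounded
difference degree. We have not determined whether the same boundary of
elementary decidability holds for a single relation name. The
translation of \cite{tvz} does not settle this, because it preserves
neither forests nor apex forests. We also leave open the exact
complexity on planar structures for a fixed difference degree, and the
classification for classes closed only under topological minors.

\end{document}
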